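# Convexity explains why rerandomization mitigates $p$-hacking in regression adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reporting the smallest $p$-value over all subsets of covariates can inflate the type I error rate in a randomized experiment. Lu and Ding (2025) proved that rerandomization with the Mahalanobis distance never raises this rate asymptotically, and that it restores validity as its threshold tends to zero. Their proof relies on the Gaussian correlation inequality. We give an elementary proof under the same assumptions. In the limit, the largest absolute $t$-statistic is a convex function of the covariate imbalance and is smallest at perfect balance, so shrinking the imbalance cannot increase it. This observation yields both parts of the theorem, as well as monotonicity of the error rate in the threshold.

## 1 Introduction

Covariates can enter a randomized experiment twice. In the design, rerandomization discards assignments that leave them unbalanced (Morgan and Rubin 2012). In the analysis, regression adjustment corrects for the remaining imbalance (Lin 2013). The second use invites $p$-hacking, because an analyst can try many sets of covariates and report the most favorable one (Simmons et al. 2011).

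Lu and Ding (2025) showed that the design can protect the analysis. Their key result, Theorem 1, concerns rerandomization with the Mahalanobis distance (ReM) and has two parts. The asymptotic type I error rate of the smallest $p$-value is no larger under ReM than under complete randomization, and its limit as the threshold vanishes is at most the nominal level. They obtained the first part from the Gaussian correlation inequality (Royen 2014), and the second from a separate bound based on variance decompositions and the Cauchy–Schwarz inequality.

Earlier work offers a less demanding route to the first part. Li et al. (2020, Lemmas A12 and A13) used two facts: truncation to a ball makes a standard Gaussian vector more peaked, and peakedness survives the addition of an independent symmetric unimodal vector. The second fact (Dharmadhikari and Joag-Dev 1988, Theorem 7.5) rests on the inequality of Anderson (1955). Alternatively, one can integrate out the added vector with the theorem of Prékopa (1973). Either way, an inequality of Brunn–Minkowski type is needed to handle the noise that rerandomization leaves untouched.

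This paper makes two contributions. First, we prove the theorem without any of these inequalities. We show that the comparison holds for every fixed value of the noise, because adding regressors cannot increase a residual sum of squares. The same comparison gives the second part. Beyond textbook facts, our only inputs are the finite-population central limit theorem and the consistency of sample covariances. Second, the proof sharpens the statement: the error rate is monotone in the threshold, and its limit is exactly the error rate of the fully adjusted test.

Several ingredients are borrowed. The problem and its Gaussian limit are those of Lu and Ding (2025), who also used the full regression as a benchmark. Splitting an estimator into noise and imbalance, and the imbalance into length and direction, follows Li et al. (2018). Lin (2013) and Li and Ding (2020) showed that adjustment reduces the limiting estimated standard error. What we add is the combination of this last fact with convexity.

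**Notation:** For finite-population arrays $u_i$ and $v_i$, write $\bar u$ for the mean, $S_{uv}$ for the covariance with divisor $n-1$, and $S_u^2=S_{uu}$. Write $\mathbb P_\infty$ for the limit of a probability or conditional probability as $n\to\infty$. The standard Gaussian distribution function is $\Phi$, the Euclidean norm is $\|\cdot\|$, and $[K]=\{1,\dots,K\}$. The symbol $\operatorname{lm}(\cdot)$ denotes an ordinary least squares (OLS) fit.

## 2 Design-based framework for covariate search

Unit $i=1,\dots,n$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $x_i\in\mathbb R^K$. The dimension $K$ is fixed, $\bar x=0$, and $S_x^2$ is nonsingular. A completely randomized experiment (CRE) treats a uniformly chosen set of $n_1$ units and leaves $n_0=n-n_1$ as controls. Put $r_z=n_z/n$. With treatment indicator $Z_i$, we observe $Y_i=Y_i(Z_i)$. The individual effects are $\tau_i=Y_i(1)-Y_i(0)$, and the weak null hypothesis is
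$$H_{0\mathrm N}:\ \bar\tau=0.$$

For $\mathcal K\subseteq[K]$, let $x_{i\mathcal K}$ be the corresponding subvector of $x_i$. Let $\hat\tau_{\mathrm L,\mathcal K}$ be the coefficient of $Z_i$ in Lin's regression
$$\operatorname{lm}(Y_i\sim 1+Z_i+x_{i\mathcal K}+Z_ix_{i\mathcal K}),\tag{1}$$
and let $\widehat{\mathrm{se}}_{\mathrm L,\mathcal K}$ be its Eicker–Huber–White (EHW) standard error. The $t$-statistics, the $p$-values and the hacked $p$-value are
$$T_{\mathrm L,\mathcal K}=\frac{\hat\tau_{\mathrm L,\mathcal K}}{\widehat{\mathrm{se}}_{\mathrm L,\mathcal K}},\qquad p_{\mathrm L,\mathcal K}=2\{1-\Phi(|T_{\mathrm L,\mathcal K}|)\},\qquad p^{\mathrm h}_{\mathrm L}=\min_{\mathcal K\subseteq[K]}p_{\mathrm L,\mathcal K}.$$

Denote the residuals of the population fit $\operatorname{lm}(Y_i(z)\sim1+x_i)$ by $e_i(z)$. Our regularity condition is Condition 1 of Lu and Ding (2025).

**Condition 1.** *The following hold for $z=0,1$ as $n\to\infty$.*

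*(i) The proportion $r_z$ converges to a positive number.*

*(ii) The quantities $S^2_{Y(z)}$, $S_x^2$, $S_{xY(z)}$ and $S^2_\tau$ converge, $\lim S_x^2$ is nonsingular, and $\lim S^2_{e(1)/r_1+e(0)/r_0}>0$.*

*(iii) Both $\max_i|Y_i(z)-\bar Y(z)|^2$ and $\max_i\|x_i\|_\infty^2$ are $o(n)$.*

## 3 ReM mitigates $p$-hacking monotonically

Let $\hat\tau_x$ be the treated mean of the covariates minus the control mean. Standardize it as $\hat\xi=\operatorname{cov}(\hat\tau_x)^{-1/2}\hat\tau_x$. ReM with threshold $a$ is the CRE conditioned on
$$\mathcal A_{\mathrm{rem}}(a)=\{\|\hat\xi\|^2\le a\}.$$
The choice $a=\infty$ gives the CRE itself.

**Theorem 1.** *Assume Condition 1 and $H_{0\mathrm N}$, and let $\alpha\in(0,1)$.*

*(i) The rate $\mathbb P_\infty(p^{\mathrm h}_{\mathrm L}\le\alpha\mid\mathcal A_{\mathrm{rem}}(a))$ is nondecreasing in $a\in(0,\infty]$. In particular, for every $a>0$,*
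$$\mathbb P_\infty(p^{\mathrm h}_{\mathrm L}\le\alpha\mid\mathcal A_{\mathrm{rem}}(a))\le\mathbb P_\infty(p^{\mathrm h}_{\mathrm L}\le\alpha).$$

*(ii) As the threshold vanishes,*
$$\lim_{a\to0}\mathbb P_\infty(p^{\mathrm h}_{\mathrm L}\le\alpha\mid\mathcal A_{\mathrm{rem}}(a))=\mathbb P_\infty(p_{\mathrm L,[K]}\le\alpha)\le\alpha.$$

Theorem 1 contains Theorem 1 of Lu and Ding (2025). By part (i), tightening the threshold never raises the asymptotic error rate. By part (ii), at perfect balance a search over $2^K$ regressions rejects exactly as often as the single regression on all covariates.

The reason can be read from the limit
$$T_{\mathrm L,\mathcal K}\ \xrightarrow{d}\ \frac{\sigma\varepsilon+b_{\mathcal K}^\top\xi}{s_{\mathcal K}},$$
where $\xi$ is the limiting imbalance and $\varepsilon$ is independent noise. The full regression has $b_{[K]}=0$ and the smallest denominator. At $\xi=0$ all numerators agree, so the full regression is the most significant. At any other $\xi$ the analyst can still report it, with the same value. The largest absolute statistic is therefore minimized at $\xi=0$. Being convex, it is nondecreasing along every ray from the origin. Finally, ReM shortens $\xi$ and leaves the distribution of its direction unchanged. The Supplementary Material gives the complete proof.

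## 4 Extension to rerandomization based on marginal $t$-tests

Another scheme, called ReP, checks the covariates one at a time (Zhao and Ding 2024). Let $p_{t,k}$ be the two-sided EHW $p$-value for $Z_i$ in $\operatorname{lm}(x_{ik}\sim1+Z_i)$. ReP conditions on
$$\mathcal A_{\mathrm{rep}}(\alpha_t)=\Big\{\min_{k\in[K]}p_{t,k}\ge\alpha_t\Big\},$$
and $\alpha_t=0$ gives the CRE. For uncorrelated covariates, the argument of Section 3 applies to each coordinate.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\lim S_x^2$ is diagonal. Then $\mathbb P_\infty(p^{\mathrm h}_{\mathrm L}\le\alpha\mid\mathcal A_{\mathrm{rep}}(\alpha_t))$ is nonincreasing in $\alpha_t\in[0,1)$ and tends to $\mathbb P_\infty(p_{\mathrm L,[K]}\le\alpha)$ as $\alpha_t\to1$.*

## 5 Discussion

The proof of Theorem 1 uses only one feature of the search, namely that it includes the full regression. The theorem therefore also holds for a search over any fixed family of subsets that has $[K]$ as a member.

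Lu and Ding (2025) proved companion theorems for ReP with correlated covariates and for stratified experiments. We do not reprove those here. In those designs the acceptance rule can change the distribution of the direction of the imbalance as well as its length, so the radial comparison alone is insufficient.

# SUPPLEMENTARY MATERIAL

Section A derives the joint limit of the $t$-statistics. This limit is known, and we include the derivation to keep the paper self-contained. Section B proves Theorem 1. Section C proves Theorem 2.

## A Asymptotic limits of the $t$-statistics

Lemma S.1 is the two-arm case of Theorems 3 and 5 and Proposition 3 of Li and Ding (2017).

**Lemma S.1.** *Let $R_i(1),R_i(0)$ be potential outcome vectors of fixed dimension. Let $\hat\tau_R$ be the treated mean of $R_i(1)$ minus the control mean of $R_i(0)$. Under the CRE,*
$$n\operatorname{cov}(\hat\tau_R)=S^2_{R(1)}/r_1+S^2_{R(0)}/r_0-S^2_{R(1)-R(0)}.\tag{A.1}$$
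*Suppose that each $r_z$ has a positive limit, each $S_{R(z)R(z')}$ converges, and $\max_{i,z}\|R_i(z)-\bar R(z)\|^2=o(n)$. Then $n^{1/2}\{\hat\tau_R-\bar R(1)+\bar R(0)\}$ converges in distribution to a centered Gaussian vector whose covariance is the limit of (A.1). Moreover, the sample covariance of $R_i(z)$ in arm $z$ equals $S^2_{R(z)}+o_{\mathrm p}(1)$.*

Let $\varepsilon\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_K)$ be independent.

**Lemma S.2.** *Assume Condition 1 and $H_{0\mathrm N}$. There are constants $\sigma,s_{\mathcal K}\in\mathbb R$ and $b_{\mathcal K}\in\mathbb R^K$ with*
$$b_{[K]}=0,\qquad 0<\sigma\le s_{[K]}\le s_{\mathcal K}\quad\text{for all }\mathcal K\subseteq[K],\tag{A.2}$$
*such that, under the CRE,*
$$\Big(\hat\xi,\ (T_{\mathrm L,\mathcal K})_{\mathcal K\subseteq[K]}\Big)\ \xrightarrow{d}\ \Big(\xi,\ \Big(\frac{\sigma\varepsilon+b_{\mathcal K}^\top\xi}{s_{\mathcal K}}\Big)_{\mathcal K\subseteq[K]}\Big).$$

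*Proof of Lemma S.2.* Let $\beta_{\mathcal K}(z)$ and $e_{i\mathcal K}(z)$ be the slope and residuals of the population fit $\operatorname{lm}(Y_i(z)\sim1+x_{i\mathcal K})$. We pad all slopes with zeros to length $K$. Each $\beta_{\mathcal K}(z)$ converges by Condition 1.

**Step 1: noise and imbalance.** Since $2S_{Y(1)Y(0)}=S^2_{Y(1)}+S^2_{Y(0)}-S^2_\tau$ converges, Lemma S.1 applies to $(Y_i(z),x_i)$. It also applies to $(e_i(z),x_i)$, because $e_i(z)=Y_i(z)-\bar Y(z)-\beta_{[K]}(z)^\top x_i$. For the latter vectors the population means vanish, and (A.1) is block diagonal because $S_{xe(z)}=0$. Hence
$$(n^{1/2}\hat\tau_e,\ n^{1/2}\hat\tau_x,\ \hat\xi)\xrightarrow{d}(\sigma\varepsilon,\ V^{1/2}\xi,\ \xi),\tag{A.3}$$
where $V=\lim S_x^2/(r_1r_0)$ and
$$\sigma^2=\lim\Big\{\frac{S^2_{e(1)}}{r_1}+\frac{S^2_{e(0)}}{r_0}-S^2_{e(1)-e(0)}\Big\}=\lim r_1r_0\,S^2_{e(1)/r_1+e(0)/r_0}>0.\tag{A.4}$$
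The second equality follows by expanding both sides and using $r_1+r_0=1$.

**Step 2: estimators.** Regression (1) is a reparametrization of separate fits of $Y_i$ on $(1,x_{i\mathcal K})$ in the two arms, and $\hat\tau_{\mathrm L,\mathcal K}$ is the difference of their intercepts. By Lemma S.1, these fits have full rank with probability tending to one, and their slopes satisfy $\hat\beta_{\mathcal K}(z)=\beta_{\mathcal K}(z)+o_{\mathrm p}(1)$.

Let $\bar Y_z$, $\bar e_z$ and $\bar x_z$ be the means of $Y_i$, $e_i(z)$ and $x_i$ in arm $z$. The intercept in that arm is
$$\bar Y_z-\hat\beta_{\mathcal K}(z)^\top\bar x_z=\bar Y(z)+\bar e_z+\{\beta_{[K]}(z)-\hat\beta_{\mathcal K}(z)\}^\top\bar x_z.$$
Centering gives $\bar x_1=r_0\hat\tau_x$ and $\bar x_0=-r_1\hat\tau_x$, while $H_{0\mathrm N}$ gives $\bar Y(1)=\bar Y(0)$. Therefore
$$\hat\tau_{\mathrm L,\mathcal K}=\hat\tau_e+\{\gamma_{\mathcal K}+o_{\mathrm p}(1)\}^\top\hat\tau_x,\qquad \gamma_{\mathcal K}=\lim\sum_{z=0}^1r_{1-z}\{\beta_{[K]}(z)-\beta_{\mathcal K}(z)\}.\tag{A.5}$$
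Set $b_{\mathcal K}=V^{1/2}\gamma_{\mathcal K}$. Then $b_{[K]}=0$.

**Step 3: standard errors.** The intercept in arm $z$ also equals $\sum_{i:Z_i=z}w_iY_i$, where
$$n_zw_i=1-\bar x_{z\mathcal K}^\top\hat\Sigma_{z\mathcal K}^{-1}(x_{i\mathcal K}-\bar x_{z\mathcal K})$$
and $\hat\Sigma_{z\mathcal K}$ is the covariance of $x_{i\mathcal K}$ in that arm, with divisor $n_z$. For $\mathcal K=\emptyset$, read $n_zw_i=1$. We have $\bar x_z=O_{\mathrm p}(n^{-1/2})$, $\hat\Sigma_{z\mathcal K}^{-1}=O_{\mathrm p}(1)$ and $\max_i\|x_i\|=o(n^{1/2})$. Thus $n_zw_i=1+o_{\mathrm p}(1)$ uniformly in $i$.

The sandwich formula gives $\widehat{\mathrm{se}}^2_{\mathrm L,\mathcal K}=\sum_iw_i^2\hat e_i^2$, where the $\hat e_i$ are the residuals of (1). Consequently,
$$n\,\widehat{\mathrm{se}}^2_{\mathrm L,\mathcal K}=\{1+o_{\mathrm p}(1)\}\sum_{z=0}^1\frac1{r_z}\Big(\frac1{n_z}\sum_{i:Z_i=z}\hat e_i^2\Big)\ \xrightarrow{p}\ s_{\mathcal K}^2:=\lim\sum_{z=0}^1\frac{S^2_{e_{\mathcal K}(z)}}{r_z}.\tag{A.6}$$
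The convergence follows from Lemma S.1, since the term in large parentheses is the variance of $Y_i-\hat\beta_{\mathcal K}(z)^\top x_i$ in arm $z$.

Adding regressors cannot increase a residual sum of squares, so $s_{\mathcal K}$ is nonincreasing in $\mathcal K$ under inclusion. Comparing (A.4) with (A.6) gives $\sigma\le s_{[K]}$. This proves (A.2). The joint limit follows from (A.3), (A.5), (A.6) and Slutsky's theorem. ∎

## B Proof of the result under ReM

*Proof of Theorem 1.* Put $c=\Phi^{-1}(1-\alpha/2)$, so that $p^{\mathrm h}_{\mathrm L}\le\alpha$ exactly when $\max_{\mathcal K}|T_{\mathrm L,\mathcal K}|\ge c$. Define
$$M(\varepsilon,\xi)=\max_{\mathcal K\subseteq[K]}\frac{|\sigma\varepsilon+b_{\mathcal K}^\top\xi|}{s_{\mathcal K}}.$$
This is a maximum of finitely many variables without atoms, so it has no atoms. The variable $\|\xi\|^2$ has none either, and $\mathbb P(\|\xi\|^2\le a)>0$. By Lemma S.2, for every $a\in(0,\infty]$,
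$$F(a):=\mathbb P_\infty(p^{\mathrm h}_{\mathrm L}\le\alpha\mid\mathcal A_{\mathrm{rem}}(a))=\mathbb P\{M(\varepsilon,\xi)\ge c\mid\|\xi\|^2\le a\}.\tag{B.1}$$

**Step 1: shrinking the imbalance cannot increase $M$.** By (A.2), for all values of $\varepsilon$ and $\xi$,
$$M(\varepsilon,0)=\frac{\sigma|\varepsilon|}{s_{[K]}}\le M(\varepsilon,\xi).$$
The equality holds because $s_{[K]}$ is the smallest denominator. The inequality holds because the middle expression is the term $\mathcal K=[K]$ of $M(\varepsilon,\xi)$. As a maximum of absolute values of affine functions, $M(\varepsilon,\cdot)$ is convex. Hence, for $0\le t\le1$,
$$M(\varepsilon,t\xi)\le(1-t)M(\varepsilon,0)+tM(\varepsilon,\xi)\le M(\varepsilon,\xi).\tag{B.2}$$

**Step 2: averaging over the length of the imbalance.** Write $\xi=\rho\theta$ with $\rho=\|\xi\|$. By spherical symmetry, $\varepsilon$, $\rho$ and $\theta$ are independent. Thus
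$$F(a)=\mathbb E\{f(\rho)\mid\rho^2\le a\},\qquad\text{where } f(u)=\mathbb P\{M(\varepsilon,u\theta)\ge c\}.$$
By (B.2), $f$ is nondecreasing on $[0,\infty)$. For finite $a$, it follows that
$$f(0)\le F(a)\le f(a^{1/2}).\tag{B.3}$$

For part (i), take $a<a'\le\infty$. Then $F(a')$ is a weighted average of $F(a)$ and $\mathbb E\{f(\rho)\mid a<\rho^2\le a'\}$. The latter is at least $f(a^{1/2})\ge F(a)$. Hence $F(a')\ge F(a)$, and $a'=\infty$ gives the comparison with the CRE.

For part (ii), let $u\downarrow0$. By (B.2) and the continuity of $M$, the events $\{M(\varepsilon,u\theta)\ge c\}$ decrease to $\{M(\varepsilon,0)\ge c\}$. So $f(u)\to f(0)$, and (B.3) gives
$$\lim_{a\to0}F(a)=f(0)=\mathbb P(\sigma|\varepsilon|/s_{[K]}\ge c)\le\mathbb P(|\varepsilon|\ge c)=\alpha.$$
By Lemma S.2, $f(0)$ equals $\mathbb P_\infty(p_{\mathrm L,[K]}\le\alpha)$. ∎

## C Proof of the result under ReP

*Proof of Theorem 2.* Apply the calculation in (A.6) with outcome $x_{ik}$ and no covariates. It shows that $n$ times the EHW variance in the $k$th balance test converges in probability to $V_{kk}$. Since $V$ is diagonal, the vector of balance statistics equals $\hat\xi+o_{\mathrm p}(1)$. As in (B.1), the asymptotic error rate is
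$$\mathbb P\Big\{M(\varepsilon,\xi)\ge c\ \Big|\ \max_k|\xi_k|\le\Phi^{-1}(1-\alpha_t/2)\Big\}.\tag{C.1}$$

Because $\lim S_x^2$ is diagonal, the limiting slope of a covariate does not depend on which other covariates are included. By (A.5), $b_{\mathcal K}$ is therefore $b_\emptyset$ with the entries in $\mathcal K$ set to zero. Let $\xi^{(k)}$ be $\xi$ with its $k$th entry set to zero. Then
$$b_{\mathcal K}^\top\xi^{(k)}=b_{\mathcal K\cup\{k\}}^\top\xi,\qquad s_{\mathcal K}\ge s_{\mathcal K\cup\{k\}},$$
so $M(\varepsilon,\xi^{(k)})\le M(\varepsilon,\xi)$. By convexity, as in (B.2), moving any one coordinate of $\xi$ toward zero cannot increase $M$.

The conditional law of $\xi$ in (C.1) is realized by
$$\xi_k=\Phi^{-1}\Big\{\frac{1+(1-\alpha_t)U_k}{2}\Big\},\qquad k\in[K],$$
where the $U_k$ are uniform on $(-1,1)$ and independent of each other and of $\varepsilon$. As $\alpha_t$ increases to $1$, every coordinate moves monotonically to zero. Hence $M(\varepsilon,\xi)$ decreases to $M(\varepsilon,0)$, and (C.1) decreases to $f(0)=\mathbb P_\infty(p_{\mathrm L,[K]}\le\alpha)$. ∎
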